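# A Short Stability Proof for Instant MPC of Dissipative Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter gives a short, self-contained proof of the stability theorem for instant model predictive control (iMPC) due to Yoshida, Inoue, and Hatanaka. The theorem concerns a dissipative linear plant, a strictly feasible convex program with strongly convex cost, and a matrix inequality linking the two. We state it with two necessary provisos that the original proof uses tacitly: the origin is feasible, and the matrix accounts for all state-dependent equality constraints. The proof evaluates one energy inequality at two points. The origin gives stability, and a strictly feasible point gives convergence. No passivity result, invariance principle, or Barbalat lemma is needed. The conclusion is also stronger, since the multiplier of the inequality constraints converges with the other states.

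## I. Introduction

Model predictive control (MPC) computes its input by repeatedly solving a constrained optimization problem. Instant MPC, proposed by Yoshida, Inoue, and Hatanaka [1], replaces the solver by a differential equation. A modified primal-dual gradient flow [2], [3] runs together with the plant, and its current state supplies the input. The main theorem of [1] gives a matrix inequality under which this loop is Lyapunov stable and all states, except possibly the inequality multiplier, tend to zero.

Several analyses of such loops are available. The proof in [1] estimates three parts of the controller separately, quoting a passivity result for one of them. It then bounds the derivatives of two states, applies the Barbalat lemma, and treats a third state by a cascade argument. Moriyasu, Kawaguchi, and Kashima [4, Theorem 9] give a brief proof that the whole state converges. They start from the dissipation inequality of [1] and require every inequality constraint to be inactive at the origin, which excludes, for example, a nonnegativity constraint on the input. Port-Hamiltonian treatments of related, infinite-dimensional optimizer dynamics appear in [5], [6].

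This letter shortens both halves of the proof in [1], and it allows constraints that are active at the origin. A substitution reduces the dissipativity calculation to the identity $4a^\top b=\|a+b\|^2-\|a-b\|^2$. Convergence then follows from the same energy inequality, with its center moved to a strictly feasible point.

Section II describes the plant and the optimization problem. Section III states the inequality and the theorem and compares them with earlier work. Section IV shows by an example that one entry of the matrix printed in [1] needs correction in general. Section V concludes, and the proofs are in the Appendix.

*Notation:* The norm $\|\cdot\|$ is Euclidean, and vector inequalities are componentwise. The columns of $\nabla g$ are the gradients of the components of $g$. Differential inequalities involving a storage function are understood in integrated form.

## II. Problem Statement

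### A. Plant and Storage Function

The plant is

$$\dot x=A_cx+B_cu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$

**Assumption 1.** There is a continuous function $\mathcal S\ge0$ such that, along (1),

$$\dot{\mathcal S}(x)\le w(x,u):=x^\top Q_cx+2x^\top S_cu+u^\top R_cu .$$

The proofs in [1] and [4] take $\mathcal S(x)=\frac12\|x\|^2$. We do not impose this choice.

### B. Optimization Problem

The MPC problem at state $x$ is

$$\underset{z}{\text{minimize}}\ f(z)\quad\text{subject to}\quad g(z)\le0,\quad Hz+Vx=0, \tag{2}$$

where $z$ stacks the predicted inputs and states. In [1], $V=[\,A^\top\ 0\ \cdots\ 0\mid *\,]^\top$, where $A=e^{A_c\Delta t}$ and the block $*$ comes from optional extra equality constraints. Here $H$ and $V$ may be any matrices of compatible sizes.

**Assumption 2.** The functions $f$ and $g$ have locally Lipschitz gradients, and each component of $g$ is convex. Moreover:

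- (a) $\nabla f(0)=0$, and there is $\rho>0$ with $z^\top\nabla f(z)\ge\rho\|z\|^2$ for all $z$.
- (b) There is $\bar z$ with $g(\bar z)<0$ and $H\bar z=0$.
- (c) $g(0)\le0$.

Items (a) and (b) follow from [1, Assumption 2], item (b) being its strict feasibility condition at $x=0$. Item (c) is used without mention in [1, Lemma 1] and is stated in [4]. It is necessary for stability: if $g_i(0)>0$, the origin is not an equilibrium of the controller below.

## III. Stability of Instant MPC

### A. Control System

For $\alpha>0$, $\beta\ge0$, and $K=1+2\alpha\beta$, the controller of [1] is

$$\dot z=-\nabla f(z)-\nabla g(z)\mu-KH^\top(\lambda+\beta\dot\lambda), \tag{3a}$$

$$\dot\mu=[g(z)]^+_\mu, \tag{3b}$$

$$(1+\alpha\beta)\dot\lambda=-\alpha\lambda+Hz+Vx, \tag{3c}$$

with output $u=Ez$, where $E=[\,I\ 0\ \cdots\ 0\,]$. The multiplier $\mu$ is nonnegative. The $i$-th component of $[g(z)]^+_\mu$ is $g_i(z)$ if $\mu_i>0$, and $\max\{0,g_i(z)\}$ if $\mu_i=0$.

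We write $\Sigma_{\rm all}$ for the closed loop, and set $y=(z,x,\lambda)$ and $\chi=(y,\mu)$. Solutions are taken in the usual Carathéodory sense: they are locally absolutely continuous and satisfy the equations almost everywhere. Since $\Sigma_{\rm all}$ is a locally Lipschitz vector field projected on a convex polyhedron, solutions exist locally and continue as long as they remain bounded (see [3, Proposition 2.2 and the proof of Lemma 4.3]).

### B. Energy Inequality and Stability

For $\delta>0$, define

$$Q_{\rm all}=\begin{bmatrix}-\rho I-\beta H^\top H+\delta E^\top R_cE&-\beta H^\top V+\delta E^\top S_c^\top\\[2pt] -\beta V^\top H+\delta S_cE&\frac{1}{4\alpha(1+\alpha\beta)}V^\top V+\delta Q_c\end{bmatrix}.$$

The matrix printed in [1] has $A^\top A$ in place of $V^\top V$, and the proof there equates the two. They are equal when the block $*$ of $V$ is zero or absent. Otherwise the printed statement can fail, as Section IV shows. The form with $V^\top V$ is also the one used in [4].

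We use the energy

$$W=\delta\,\mathcal S(x)+\tfrac12\big(\|z\|^2+\|\mu\|^2+\|\lambda\|^2\big).$$

Up to a constant, $W-v^\top z$ is this energy with its center moved from $z=0$ to $z=v$.

**Lemma 1.** Let Assumptions 1 and 2 hold, and let $Q_{\rm all}$ be negative definite. There is $\theta>0$ such that, for every constant vector $v$ with $Hv=0$, every solution of $\Sigma_{\rm all}$ satisfies

$$\frac{d}{dt}\big(W-v^\top z\big)\le-\theta\|y\|^2+v^\top\nabla f(z)+\mu^\top g(v). \tag{4}$$

*Proof:* Given in Appendix A.

The choices $v=0$ and $v=\bar z$ yield the theorem.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $Q_{\rm all}$ be negative definite for some $\delta>0$. Then the origin of $\Sigma_{\rm all}$ is Lyapunov stable, and for every initial state with $\mu(0)\ge0$,

$$(x(t),z(t),\mu(t),\lambda(t))\to0\qquad(t\to\infty).$$

*Proof:* Given in Appendix B.

Subject to the two necessary provisos on $g(0)$ and $V^\top V$, this contains [1, Theorem 1]. It adds that $\mu\to0$, so the equilibrium is unique, a point left undecided in [1]. In [4], convergence of $\mu$ is obtained when $g(0)<0$. That is the case in which one can take $\bar z=0$, so that our two choices of $v$ coincide.

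Several ingredients come from earlier work. The function $W$ is that of [1] and goes back to [2]. For $v=0$, the content of (4) is already in the calculation behind [1, Lemma 2] and in the Schur complement formula of [4, Lemma 10]. Testing with a strictly feasible point is a classical way to bound multipliers and dual iterates [7], [8]. Supplementing a weak Lyapunov function by an auxiliary function is Matrosov's idea [9], although his theorem is not used. The contributions of this letter are the substitution that shortens the calculation, and the second use of (4), which replaces the derivative bounds, the Barbalat lemma, and the cascade argument.

**Remark 1 (Role of strict feasibility).** Assumption 2(b) is among the hypotheses of [1] but is not used in its stability proof. Without it, $\mu$ need not tend to zero, as $g\equiv0$ shows. The conclusion $y\to0$ still follows from the case $v=0$, whose proof does not use (b). Indeed, $y$ is then square integrable and $\dot y$ is bounded. Hence $\|y\|^3$ has an integrable derivative and therefore a limit, which must be zero. This is the argument of [10].

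**Remark 2 (Nonlinear plants).** Appendices A and B use the plant only through its storage function. Theorem 1 therefore also holds for the forward-complete solutions of a loop with a nonlinear plant, provided Assumption 1 holds with a positive definite, radially unbounded $\mathcal S$. This makes [1, Remark 2] precise.

### C. Extension to a Convergence Rate

The estimates that prove Theorem 1 also give exponential decay on bounded sets.

**Corollary 1.** Under the hypotheses of Theorem 1, let $\mathcal S$ be a quadratic form. There is $\kappa\ge1$, and for each $R>0$ there is $T>0$, such that every solution with $\|\chi(0)\|\le R$ satisfies

$$\|\chi(t)\|\le2\kappa\,2^{-t/T}\|\chi(0)\|\qquad(t\ge0).$$

*Proof:* Given in Appendix D.

The passage from an integral bound to exponential decay is a standard device, as in [11]. A rate of this kind is proved in [12] for an augmented primal-dual flow without a plant, under linear independence of the active constraints. In general $T$ must depend on $R$: for $g\equiv-1$ and $y=0$, one has $\mu(t)=\max\{\mu(0)-t,0\}$.

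## IV. Numerical Example

This section shows that $V^\top V$ cannot in general be replaced by $A^\top A$. Take $\dot x=-x+u$ with $\mathcal S=x^2/2$, so that $(Q_c,S_c,R_c)=(-1,\frac12,0)$. Use a one-step horizon and $\Delta t=\ln2$, so that $A=\frac12$. Adding the equality constraint $u=\frac94x$ gives

$$H=\begin{bmatrix}1/2&-1\\1&0\end{bmatrix},\qquad V=\begin{bmatrix}1/2\\-9/4\end{bmatrix}.$$

Let $f(z)=\frac12\|z\|^2$, $g\equiv-1$, $\rho=\alpha=\delta=1$, and $\beta=0$. Since $H$ is invertible, the assumptions of [1] hold. The matrix with $A^\top A$ has the quadratic form

$$-z_1^2-z_2^2+z_1x-\tfrac{15}{16}x^2,$$

which is negative definite. Yet $x=4$, $z=(4,2)$, $\mu=0$, $\lambda=(2,-5)$ is an equilibrium, because $u=x$, $Hz+Vx=\lambda$, and $z+H^\top\lambda=0$. With $V^\top V$, the coefficient of $x^2$ is $21/64>0$, so the condition of Theorem 1 correctly fails.

## V. Concluding Remarks

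The stability theorem for iMPC was derived from one inequality, used at the origin and at a strictly feasible point. The same argument gave convergence of the inequality multiplier and, for quadratic storage functions, an exponential rate on bounded sets. Negative definiteness of $Q_{\rm all}$ remains only a sufficient condition, and sampled-data implementations such as that of [4] were not treated.

## Appendix

Parts A and B are the complete proof for the storage function used in [1]. Parts C and D serve only the extensions to other storage functions and to a rate.

### A. Proof of Lemma 1

Put $c=1+\alpha\beta$, and define $r$ and $s$ by

$$\lambda=r-\beta Hz,\qquad \dot\lambda=s+Hz .$$

Then (3c) reads $Vx=\alpha r+cs$. Hence $K(\lambda+\beta\dot\lambda)=K(r+\beta s)=r-\beta s+2\beta Vx$, and

$$\lambda^\top\dot\lambda-K(\lambda+\beta\dot\lambda)^\top Hz=r^\top s-\beta\|Hz\|^2-2\beta(Vx)^\top Hz. \tag{5}$$

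By (3b), convexity of $g$, and $\mu\ge0$, we have $\mu^\top\dot\mu=\mu^\top g(z)\le\mu^\top g(v)+(z-v)^\top\nabla g(z)\mu$. Since $Hv=0$, (3a) and Assumption 2(a) give

$$(z-v)^\top\dot z+\mu^\top\dot\mu\le-\rho\|z\|^2-K(\lambda+\beta\dot\lambda)^\top Hz+v^\top\nabla f(z)+\mu^\top g(v).$$

Add $\lambda^\top\dot\lambda$ to both sides, and add $\delta\dot{\mathcal S}\le\delta w(x,Ez)$. By (5) and the identity $4\alpha c\,r^\top s=\|Vx\|^2-\|2\alpha r-Vx\|^2$,

$$\frac d{dt}(W-v^\top z)\le\begin{bmatrix}z\\x\end{bmatrix}^{\!\top}Q_{\rm all}\begin{bmatrix}z\\x\end{bmatrix}-\frac{\|2\alpha r-Vx\|^2}{4\alpha c}+v^\top\nabla f(z)+\mu^\top g(v).$$

The first two terms on the right are nonpositive quadratic forms in $y$. Both vanish only if $z=0$, $x=0$, and then $\lambda=r=0$. Their sum is therefore at most $-\theta\|y\|^2$ for some $\theta>0$. ∎

### B. Proof of Theorem 1

We may assume that $\mathcal S(0)=0$ and $\mathcal S(x)\ge a\|x\|^2$ for some $a>0$. This is evident for $\frac12\|x\|^2$, and Appendix C shows it in general. Thus $W$ is continuous, positive definite, and radially unbounded. Let $W_0$ be its initial value.

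*Take $v=0$.* Since $g(0)\le0$, (4) gives $\dot W\le-\theta\|y\|^2$. Hence the origin is Lyapunov stable, the solution is bounded, and by the Cauchy–Schwarz inequality

$$\int_0^T\|y\|\,dt\le\sqrt{TW_0/\theta}. \tag{6}$$

*Take $v=\bar z$.* Since $g(\bar z)<0$ and $\mu\ge0$, we have $\mu^\top g(\bar z)\le-\sigma\|\mu\|$ for some $\sigma>0$. Since $\nabla f$ is locally Lipschitz and vanishes at $0$, there is $L$ with $\bar z^\top\nabla f(z)\le L\|y\|$ along the bounded solution. Integrating (4) gives

$$\sigma\int_0^T\|\mu\|\,dt\le L\int_0^T\|y\|\,dt+W_0+\bar z^\top\big(z(T)-z(0)\big). \tag{7}$$

By (6) and (7), $\int_0^T\|\chi\|\,dt=O(\sqrt T)$ as $T\to\infty$. So the solution comes arbitrarily close to the origin. As $W$ is nonincreasing, $W\to0$, and hence $\chi\to0$. ∎

### C. General Storage Functions

The lower right block of $Q_{\rm all}$ is negative definite, so $x^\top Q_cx\le-q\|x\|^2$ for some $q>0$. Assumption 1 with $u=0$ gives

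$$\mathcal S(x)\ge\mathcal S(e^{A_ct}x)+q\int_0^t\|e^{A_c\tau}x\|^2d\tau .$$

Since $\mathcal S\ge0$, every free motion is square integrable, so $A_c$ is Hurwitz. Letting $t\to\infty$ shows that $\mathcal S(x)-\mathcal S(0)$ is at least the positive definite quadratic form $q\int_0^\infty\|e^{A_c\tau}x\|^2d\tau$. It remains to replace $\mathcal S$ by $\mathcal S-\mathcal S(0)$, which preserves Assumption 1. ∎

### D. Proof of Corollary 1

Here $W$ is a positive definite quadratic form that is nonincreasing along solutions. So there is $\kappa\ge1$ with $\|\chi(t)\|\le\kappa\|\chi(t')\|$ whenever $t'\le t$. Solutions with $\|\chi(0)\|\le R$ stay in the ball of radius $\kappa R$, so one constant $L$ serves for all of them. By (6) and (7), there is $C$, depending only on $R$ and the system, such that for all $T>0$,

$$T\|\chi(T)\|\le\kappa\int_0^T\|\chi\|\,dt\le C(1+\sqrt T)\|\chi(0)\|.$$

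Choose $T$ with $C(1+\sqrt T)\le T/2$. Then $\|\chi(T)\|\le\frac12\|\chi(0)\|$, and the argument can be restarted at time $T$. By induction, $\|\chi(kT)\|\le2^{-k}\|\chi(0)\|$. For $kT\le t<(k+1)T$, this gives $\|\chi(t)\|\le\kappa2^{-k}\|\chi(0)\|\le2\kappa\,2^{-t/T}\|\chi(0)\|$. ∎
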